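# A sharp head count for the absence of spurious local minima in softmax attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-head softmax attention is the central component of transformers, and its training loss is non-convex. We determine how many heads a one-layer attention model needs for this loss to have no spurious local minima. Consider $n$ sequences of more than $d$ tokens in $\mathbb R^d$, and heads of dimension $k$, with $d\ll n\ll kd^2$. We show that $(1+o(1))\,n/d$ heads suffice, for almost all inputs and for all labels and smooth convex losses. With $(1-o(1))\,n/d$ heads, spurious local minima occur on an open set of data, however large each head is. Once $n\ge 8kd^2$, no number of heads suffices. The positive result rests on a dimension count for the common kernel of a family of weighted attention covariances. It also covers short sequences and, for scalar outputs, the fully factorized layer used in practice.

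## 1 Introduction

Attention layers [17] underlie current models for language and vision, and they are trained by local search. We study the basic such training problem. Example $i\in\{1,\dots,n\}$ is a sequence of $T\ge2$ tokens $z_{i1},\dots,z_{iT}\in\mathbb R^d$. Its last token $q_i=z_{iT}$ is the query. For $w\in\mathbb R^d$, put
$$
p_{it}(w)=\frac{\exp\langle w,z_{it}\rangle}{\sum_{s=1}^T\exp\langle w,z_{is}\rangle},\qquad a_i(w)=\sum_{t=1}^Tp_{it}(w)\,z_{it}.
$$
A layer with $H$ heads of dimension $k\le d$, a residual connection and a linear readout predicts
$$
f_i(\theta)=V_0q_i+\sum_{h=1}^H V_h\,a_i(K_hQ_h^\top q_i).\tag{1}
$$
Here $K_h,Q_h\in\mathbb R^{d\times k}$ are the key and query matrices. The matrices $V_0,\dots,V_H\in\mathbb R^{m\times d}$ combine the value, output and readout maps. All of them are trained, by solving
$$
\underset{\theta}{\text{minimize}}\quad L(\theta)=\Psi\big(f_1(\theta),\dots,f_n(\theta)\big),\tag{2}
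$$
where $\Psi$ is twice continuously differentiable and encodes the labels.

With keys and queries frozen, (1) is a linear model with $(H+1)d$ features. If its feature matrix has rank $n$ and $\Psi$ is convex, every stationary point is optimal. However, training moves the keys and queries, and can make the feature matrix singular. Convergence analyses usually avoid such points by staying near the initialization or by letting the number of heads tend to infinity. This leaves a basic question open: *does a finite number of heads remove all spurious local minima, and if so, how many are needed?*

In this work, we show that the answer is about $n/d$. This number is not predicted by counting parameters. A single head of dimension $d$ has more than $d^2$ parameters, yet it can have spurious local minima with $4d+1$ examples. The head dimension plays another role: it limits the sample size up to which adding heads helps.

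### 1.1 Main results

Our contributions are as follows.

- For almost all inputs, and every convex $\Psi$, all local minima of (2) are global provided $n\le d+H(d-\Delta)$. Here
$$
\Delta=\min\Big\{\frac dT+7(nd)^{1/3},\ \ 8\sqrt\nu+\frac{44\,\nu}{T-1}\Big\},\qquad \nu=\max\{d,\,n/k\}.\tag{3}
$$
The same holds for second-order stationary points with full-rank query matrices (Theorem 1).
- If $T>d\ge2$ and $n>(H+3)d$, then spurious local minima exist on an open set of inputs and labels, for every head dimension (Theorem 2).
- If $n\ge8kd^2$, then spurious local minima exist on an open set of inputs, for every number of heads (Theorem 3).

Taken together, for long sequences, these results identify the critical number of heads with its leading constant. They also identify, up to a constant factor, the range of $n$ in which it is finite.

### 1.2 Prior work

**Training attention.** Wu et al. [18], Deora et al. [5] and Song et al. [16] prove convergence of gradient descent for overparameterized shallow attention models, under conditions on the initialization. Song et al. also observe that softmax attention can reach suboptimal solutions. Petit et al. [14] study gradient flow for a multi-head layer in the wide limit. Chen et al. [4] analyze the population dynamics for in-context linear regression. These results concern particular trajectories or limits. Mahdavi et al. [13] show that memorization capacity grows linearly with $H$, which gives existence of interpolating parameters but does not address local minima.

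**Landscapes of neural networks.** Networks with quadratic activation have benign landscapes when they are wide enough [15, 7]. Kazemipour et al. [11] name the extension to architectures of more practical interest as the main open question of this line of work. For common smooth activations, Ding et al. [6] construct spurious local minima at every width when $n\gtrsim d^2$. At width $2n/d$, Zhang et al. [19] find a benign region, though not a benign global landscape. Our proof of Theorem 3 uses identical units, as do the constructions in [8, 6].

**Factorization methods.** We use two arguments from low-rank semidefinite programming. At a rank-deficient local minimum of a factorized problem, the unfactorized optimality conditions hold [3, 9], [1, Lemma 1]. Also, nullity $c$ has codimension $c(c+1)/2$ among symmetric matrices, so a generic family with fewer parameters avoids it [2], [1, Lemma 2]. In those works the family is affine, and a generic cost matrix shifts it in every direction. Ours is nonlinear, and only the tokens are generic. We also move along directions that preserve the outputs, as in [12, 10].

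To our knowledge, the present results are the first to describe all local minima of a softmax attention layer with a number of heads proportional to $n/d$.

### Notation

A local minimum, strict or not, is *spurious* if it is not global. A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. "Almost all inputs" refers to Lebesgue measure on $\mathbb R^{nTd}$. We write $\mathbf 1$ for the all-ones vector and $\sigma$ for the logistic function.

The *offsets* of example $i$ are $x_{it}=z_{it}-q_i$, so that $x_{iT}=0$. We put $X_i=[x_{i1},\dots,x_{i,T-1}]$ and use $(q_i,X_i)$ as coordinates for the inputs. For a given $w$, the weights $p_{it}(w)$ depend only on the offsets. Define
$$
\mu_i(w)=\sum_tp_{it}(w)x_{it},\qquad C_i(w)=\sum_tp_{it}(w)\,(x_{it}-\mu_i(w))(x_{it}-\mu_i(w))^\top .
$$
Then $a_i=q_i+\mu_i$, and the Jacobian of $a_i$ is the *attention covariance* $C_i$.

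## 2 With enough heads, local minima generically are optimal

Write $W_h=K_hQ_h^\top$. Let $\Phi\in\mathbb R^{n\times(H+1)d}$ be the feature matrix, with rows $(q_i,a_i(W_1q_i),\dots,a_i(W_Hq_i))$. Let $R\in\mathbb R^{n\times m}$ be the gradient of $\Psi$ at the current predictions. Our goal is to show $R=0$.

Moving the value matrices along $\ker\Phi$ preserves the predictions, but it changes the gradient with respect to the keys. At a local minimum that change must vanish. For $\rho\in\mathbb R^n$, $W\in\mathbb R^{d\times d}$ and a subspace $E\subseteq\mathbb R^d$, define
$$
\mathcal U(\rho,W,E)=\bigcap_{\kappa\in E}\ker\Big(\sum_{i=1}^n\rho_i\langle\kappa,q_i\rangle\,C_i(Wq_i)\Big).
$$

**Lemma 1.** *Suppose that $\theta$ is a local minimum of (2). Alternatively, suppose that all $Q_h$ have rank $k$ and $\theta$ is an SOSP with respect to the other variables. Let $\rho$ be a column of $R$. Then $\Phi^\top\rho=0$. Moreover, there are $k$-dimensional subspaces $E_h\supseteq\operatorname{im}Q_h$ such that every $(u_0,\dots,u_H)\in\ker\Phi$ satisfies $u_h\in\mathcal U(\rho,W_h,E_h)$ for $h=1,\dots,H$.*

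If $\rho\ne0$ and there are many heads, then $\ker\Phi$ is large, so one of these common kernels is large too. The next lemma rules this out, simultaneously for all parameters that training could select.

**Lemma 2.** *The following holds for almost all inputs. Let $\rho\ne0$, let $\dim E=k$, and let $W$ vanish on $E^\perp$. If*
$$
\sum_i\rho_iq_i=0\quad\text{and}\quad\sum_i\rho_ia_i(Wq_i)=0,\tag{4}
$$
*then $n>d$, the queries span $\mathbb R^d$, and $\dim\mathcal U(\rho,W,E)\le\Delta$.*

Both lemmas are proved in Appendix A. The difficulty in Lemma 2 is that $W$ may have $d^2$ parameters, more than the codimension of any nullity condition on one symmetric matrix. We show that each independent query direction which activates parameters of $W$ also contributes its own equations.

**Theorem 1 (Global optimality).** *Assume $n\le d+H(d-\Delta)$. For almost all inputs, the following holds for all $m$ and all $\Psi$. Every point $\theta$ as in Lemma 1 satisfies $R=0$. In particular, if $\Psi$ is convex, every local minimum of (2) is global.*

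*Proof.* Suppose $R$ has a nonzero column $\rho$. By Lemma 1, $\operatorname{rank}\Phi\le n-1$, and (4) holds for each $W_h$. Since $W_h$ vanishes on $E_h^\perp$, Lemma 2 applies. The queries span $\mathbb R^d$, so an element of $\ker\Phi$ is determined by $(u_1,\dots,u_H)$. Hence
$$
(H+1)d-(n-1)\le\dim\ker\Phi\le H\Delta,
$$
which contradicts the assumption on $n$. ∎

Thus, for the squared loss, every local minimum interpolates the labels. For the cross-entropy, whose gradient never vanishes, there is no local minimum at finite parameters. The conclusion holds with probability one after arbitrary tokens are perturbed by noise with a joint density, however small.

Taking $k=d$ and freezing $Q_h=I$ gives the model in which $W_h$ is trained directly. There, for convex $\Psi$, every suboptimal critical point has a direction of negative curvature.

Two questions remain.

1. Can fewer, larger heads give the same guarantee?
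2. For $T>d$, the theorem is informative up to $n$ of order $kd^2$. Can more heads handle larger samples?

The next section answers both in the negative.

## 3 With few heads or many examples, local minima can be suboptimal

In this section $m=1$ and $L=\frac12\sum_i(f_i-y_i)^2$. The counterexamples fill open sets, so perturbing the inputs slightly does not remove them.

**Theorem 2.** *Let $d\ge2$, $T\ge3$, $1\le k\le d$ and $H\ge1$. If*
$$
n>(H+1)d+2d\Big\lceil\frac d{T-1}\Big\rceil,
$$
*then $L$ has a spurious local minimum for all inputs and labels in a nonempty open set.*

The construction spends $(H+1)d$ examples to hold the value vectors in place. A further group of examples then traps all the matrices $W_h$ at once. The size of this group depends on neither $H$ nor $k$.

**Theorem 3.** *Let $T\ge2$, $1\le k\le d$ and $n\ge8kd^2$. There is a nonempty open set of inputs on which, for every $H\ge1$, some labels give $L$ a spurious local minimum.*

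The proofs are in Appendix B. Let $H^*$ be the least $H$ for which $L$ has no spurious local minimum, for almost all inputs and all labels. Set $H^*=\infty$ if there is no such $H$.

**Corollary 1.** *We have $H^*=(1+o(1))\,n/d$ in each of the following regimes:*

- *$T>d$, $\;n/d\to\infty$ and $n/(kd^2)\to0$;*
- *$T\to\infty$, $\;n/(d+d^2/T)\to\infty$ and $n/d^2\to0$.*

*If $n\ge8kd^2$, then $H^*=\infty$.*

Indeed, in both regimes $\Delta=o(d)$ and $d\lceil d/(T-1)\rceil=o(n)$, so Theorems 1 and 2 match.

## 4 Applications

### 4.1 The fully factorized layer

Implementations factorize the value path as well. With a scalar readout $b\in\mathbb R^d$, and value and output matrices $Y_h,O_h\in\mathbb R^{d\times k}$, the model is
$$
f_i=b^\top\Big(q_i+\sum_{h=1}^HO_hY_h^\top a_i(K_hQ_h^\top q_i)\Big).\tag{5}
$$
The extra factors create degenerate points, but they do not move the threshold.

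**Corollary 2.** *Assume $n\le d+H(d-\Delta)$. For almost all inputs and every convex $\Psi$, all local minima of the loss of (5) are global. Theorems 2 and 3 also hold for (5).*

The proof is in Appendix C.

### 4.2 Splitting a fixed budget among heads

The usual design takes $Hk=d$, so that (5) has $4d^2+d$ weights whatever the value of $H$. Let $T>d$ and $H\le\sqrt d$. For $n\le(H+1)d$ we have $\nu\le2d$, hence $H\Delta=O(d)$. The generic guarantee therefore holds up to $(H-O(1))d$ examples and fails beyond $(H+3)d$. Splitting the same weights among more heads enlarges the benign range in proportion.

The constants are meaningful at practical sizes. Take $d=4096$ and $T=8192$. With $32$ heads of dimension $128$, the guarantee holds for $n\le118{,}000$ and fails for $n\ge143{,}361$. With one head of dimension $4096$, it fails for $n\ge16{,}385$.

## 5 Conclusions and perspectives

We have located the number of heads at which a softmax attention layer loses its spurious local minima. For long sequences it is asymptotically $n/d$, whatever the head dimension, as long as $n\ll kd^2$.

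Several things remain to be done. First, our results describe the landscape. They give no convergence rate, and they do not prevent iterates from escaping to infinity as the softmax saturates. Second, we treat one layer, with generic tokens and one prediction per sequence. Sequences over a finite vocabulary form a null set, and losses at every position couple the examples, so both need further arguments. Finally, the lower bounds hold on specially built open sets. Particular distributions, such as Gaussian tokens, might need fewer heads with high probability.

## References

[1] S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.

[2] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

[3] S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.

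[4] S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. *COLT*, 2024.

[5] P. Deora, R. Ghaderi, H. Taheri, C. Thrampoulidis. On the optimization and generalization of multi-head attention. *TMLR*, 2024.

[6] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[7] S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.

[8] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[9] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 2010.

[10] K. Kawaguchi, J. Huang, L. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 2019.

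[11] A. Kazemipour, B. Larsen, S. Druckmann. Avoiding spurious local minima in deep quadratic networks. arXiv:2001.00098.

[12] T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.

[13] S. Mahdavi, R. Liao, C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.

[14] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[15] M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926.

[16] B. Song, B. Han, S. Zhang, J. Ding, M. Hong. Unraveling the gradient descent dynamics of transformers. *NeurIPS*, 2024.

[17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[18] Y. Wu, F. Liu, G. Chrysos, V. Cevher. On the convergence of encoder-only shallow transformers. *NeurIPS*, 2023.

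[19] J. Zhang, Y. Zhang, M. Hong, R. Sun, Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. *NeurIPS*, 2021.

## A Proofs for Section 2

**Proof of Lemma 1.** Stationarity in $V_0,\dots,V_H$ gives $\Phi^\top R=0$. Let $R_i\in\mathbb R^m$ be row $i$ of $R$. The gradient of the loss with respect to $W_h$ is
$$
\Gamma_h(\theta)=\sum_iC_i(W_hq_i)V_h^\top R_i\,q_i^\top ,
$$
so $\nabla_{K_h}L=\Gamma_hQ_h$ and $\nabla_{Q_h}L=\Gamma_h^\top K_h$.

Write $\rho=Re$ with $e$ a standard basis vector, and fix $(u_0,\dots,u_H)\in\ker\Phi$. Let $\theta_t$ be obtained by replacing each $V_h$, $0\le h\le H$, with $V_h+t\,eu_h^\top$. The predictions, and hence $L$ and $R$, do not depend on $t$. Therefore
$$
\Gamma_h(\theta_t)=\Gamma_h(\theta)+tN_h,\qquad N_h=\sum_i\rho_i\,C_i(W_hq_i)u_h\,q_i^\top .
$$
We must show that $N_h$ vanishes on $E_h$.

Under either hypothesis, the Hessian in the variables $(K,V)$ is positive semidefinite. Its quadratic form is zero on $d\theta_t/dt$, so this vector lies in its kernel. Reading off the $K_h$ component gives $N_hQ_h=0$. If $Q_h$ has rank $k$, take $E_h=\operatorname{im}Q_h$.

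Otherwise $\theta$ is a local minimum, and $Q_h\zeta=0$ for some $\zeta\ne0$. Replacing $K_h$ by $K_h+\xi\zeta^\top$ in $\theta_t$ leaves $W_h$ unchanged. For small $t$ and $\xi$, the resulting point is near $\theta$ and has the same loss, so it is a local minimum too. Stationarity in $Q_h$ gives $\Gamma_h(\theta_t)^\top(K_h+\xi\zeta^\top)=0$ for all small $t,\xi$. Thus $\Gamma_h(\theta_t)=0$ for small $t$, and $N_h=0$. Any $k$-dimensional $E_h\supseteq\operatorname{im}Q_h$ works. ∎

Our dimension counts use the following standard consequence of Sard's theorem.

**Lemma 3.** *Let $F:\mathbb R^D\times\mathbb R^P\to\mathbb R^N$ be $C^\infty$. For almost all $x\in\mathbb R^D$, every $\lambda$ with $F(x,\lambda)=0$ satisfies $\operatorname{im}D_xF(x,\lambda)\subseteq\operatorname{im}D_\lambda F(x,\lambda)$.*

*Proof.* For $A\subseteq\{1,\dots,N\}$, let $Z_A$ be the set where the components $F_j$, $j\in A$, vanish and have independent differentials. This is a smooth manifold. By Sard's theorem, almost every $x$ is a regular value of all the projections $Z_A\to\mathbb R^D$.

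Given a zero $(x,\lambda)$ over such an $x$, choose $A$ to index a basis of the row space of $DF(x,\lambda)$. The point lies in $Z_A$, and the tangent space there is $\ker DF(x,\lambda)$. This space projects onto $\mathbb R^D$, which is the claim. ∎

**Proof of Lemma 2.** We discard the null sets that Lemma 3 gives for the finitely many maps used below. We also assume two general position properties.

- **(G1)** Any $d$ or fewer queries are linearly independent, and so are any $d$ or fewer offsets $x_{it}$ with $t<T$.
- **(G2)** Let $I_0,I_1$ be disjoint sets of examples with $|I_0|\le d$ and $T|I_1|\le d$. Then the following vectors of $\mathbb R^{2d}$ are independent: $(q_i,\mu_i(0))$ for $i\in I_0$, together with $(q_i,0)$ and $(0,x_{it})$ for $i\in I_1$, $t<T$.

Both hold almost everywhere. For (G2), the at most $d$ vectors from $I_1$ are independent by (G1). The at most $d$ vectors from $I_0$ are linear in the inputs and range freely over $\mathbb R^{2d}$.

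By (4) and (G1), $n>d$ and the queries span $\mathbb R^d$. Let the columns of $U\in\mathbb R^{d\times c}$ be a basis of $\mathcal U(\rho,W,E)$. We may assume $c\ge2$. Split the support of $\rho$ into the set $I_0$ where $q_i\perp E$, and the remainder $I_1$.

*Step 1: the offsets of $I_1$ span most of the space.* By (G1), $|I_0|<d$. For $i\in I_0$ we have $Wq_i=0$. By (4),
$$\sum_i\rho_i\,(q_i,\mu_i(Wq_i))=0,$$
which is a nontrivial relation among the vectors listed in (G2). Hence $T|I_1|>d$. By (G1), the space $\mathcal D=\sum_{i\in I_1}\operatorname{im}X_i$ satisfies
$$
\dim\mathcal D=\min\{d,(T-1)|I_1|\}\ge d-d/T.\tag{6}
$$

*Step 2: the dimension count.* Fix any $J\subseteq I_1$. Let $\Pi$ be the orthogonal projector onto $E$, and put
$$\ell=\max\{1,\dim\operatorname{span}\{\Pi q_i:i\in J\}\}.$$
Choose $\kappa_1,\dots,\kappa_\ell\in E$ generically and set $\gamma_i=(\langle\kappa_j,q_i\rangle)_{j\le\ell}$. Then $\gamma_{i1}\ne0$ for all $i\in I_1$, and the functionals $\kappa_j$ separate the points of that span. As $W=W\Pi$, there are $\omega_1,\dots,\omega_\ell\in\mathbb R^d$ with
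$$
Wq_i=\sum_j\langle\kappa_j,q_i\rangle\,\omega_j\qquad(i\in J).\tag{7}
$$
Define
$$
B=\sum_{i\in I_1}\operatorname{im}(U^\top X_i)\otimes\gamma_i\ \subseteq(\mathbb R^c)^\ell,\qquad b=\dim B .
$$
We claim that
$$
b(c-1)\le2\big(|J|+T|I_1\setminus J|+2d\ell\big).\tag{8}
$$

Regard $S_j=\sum_{i\in I_1}\rho_i\langle\kappa_j,q_i\rangle C_i$ as a smooth function of the inputs and of the following parameters: the $\rho_i$ with $i\in I_1$, the vectors $\kappa_j$ and $\omega_j$, and $T-1$ free attention weights for each $i\in I_1\setminus J$. For $i\in J$, the weights are given by the softmax and (7). The number of parameters is $P=|J|+T|I_1\setminus J|+2d\ell$.

Apply Lemma 3 to $F=(S_jU)_{j\le\ell}$, with $U$ as a further parameter. Our configuration is a zero of $F$. Multiplying each block on the left by $U^\top$ eliminates the variations of $U$, because $U^\top S_j=0$. Hence the space
$$
\mathcal T=\{(U^\top\dot S_jU)_{j\le\ell}:\ \dot S\text{ is induced by a variation of the inputs}\}
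$$
has dimension at most $P$.

Now move one offset $x_{it}$, with $i\in I_1$ and $t<T$, in a direction $\xi\perp Wq_i$. The attention weights do not change, and
$$
\dot C_i=p_{it}\big(\xi(x_{it}-\mu_i)^\top+(x_{it}-\mu_i)\xi^\top\big).
$$
Define a linear map $\Theta$ on $\mathbb R^c\otimes B$ by
$$\Theta(\eta\otimes(y_1,\dots,y_\ell))=(\eta y_j^\top+y_j\eta^\top)_{j\le\ell},$$
and put $g_{it}=U^\top(x_{it}-\mu_i)\otimes\gamma_i$. Since $\rho_ip_{it}\ne0$, the space $\mathcal T$ contains $\Theta(\eta\otimes g_{it})$ for all $\eta=U^\top\xi$ with $\xi\perp Wq_i$. These $\eta$ form a subspace of codimension at most one.

The vectors $x_{it}-\mu_i$, $t<T$, span $\operatorname{im}X_i$, because $\sum_{t<T}p_{it}(x_{it}-\mu_i)=p_{iT}\mu_i$ and $p_{iT}>0$. So some $b$ of the $g_{it}$ form a basis of $B$. It follows that $\dim\mathcal T\ge\operatorname{rank}\Theta-b$.

To bound the rank, let $B_j=\{y_j:y\in B,\ y_1=\dots=y_{j-1}=0\}$ and $b_j=\dim B_j\le c$. Then $\sum_jb_j=b$. The matrices $\eta y^\top+y\eta^\top$ with $y\in B_j$ span a space of dimension
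$$b_jc-b_j(b_j-1)/2\ge b_j(c+1)/2.$$
Every element of this space is the $j$th block of an element of $\operatorname{im}\Theta$ whose earlier blocks vanish. Summing over $j$ gives $\operatorname{rank}\Theta\ge b(c+1)/2$. Thus $b(c-1)/2\le P$, which is (8).

*Step 3: lower bounds on $b$.* The first blocks of the elements of $B$ form the space $U^\top\mathcal D$. By (6), $b\ge c-d/T$. Consequently, for any $A\ge0$,
$$
b(c-1)\le A\quad\Longrightarrow\quad c\le d/T+1+\sqrt A.\tag{9}
$$
If $J\ne\emptyset$, some $\ell$ of the vectors $\gamma_i$, $i\in J$, are independent. Their summands in $B$ form a direct sum, so
$$
b\ge\ell\,\min_{i\in J}\operatorname{rank}(U^\top X_i).\tag{10}
$$

*Step 4: few examples have low rank.* Put $\tau=\frac12\min\{c,T-1\}$. Suppose exactly $s$ examples satisfy $\operatorname{rank}(U^\top X_i)\le\tau$. For those, write $U^\top X_i=G_iM_i^\top$, where both factors have $\lfloor\tau\rfloor$ columns.

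Apply Lemma 3 to $(U^\top X_i-G_iM_i^\top)_i$, with parameters $U,G_i,M_i$. The derivative in the inputs is surjective. Project block $i$ on the left onto $(\operatorname{im}G_i)^\perp$ and on the right onto $(\operatorname{im}M_i)^\perp$. Among the parameter variations, only those of $U$ survive. Hence $s\cdot\frac c2\cdot\frac{T-1}2\le cd$, and so $sT\le8d$.

*Step 5: conclusion.* Take $J=\{i\in I_1:\operatorname{rank}(U^\top X_i)>\tau\}$. By Step 4 and (8),
$$
b(c-1)\le2|J|+16d+4d\ell.\tag{11}
$$
If $J=\emptyset$, then (9) gives $c\le d/T+1+\sqrt{20d}$. As $n>d$, this is below both terms in (3). So assume $J\neq\emptyset$, in which case $b\ge\tau\ell$ by (10).

If $\ell<k$, the queries of $J$ lie in a proper subspace, so $|J|<d$. If $\ell=k$, then $|J|\le\ell\cdot n/k$. In both cases $|J|\le\ell\nu$, and (11) gives $\tau(c-1)\le22\nu$. Therefore
$$c-1\le\max\{\sqrt{44\nu},\,44\nu/(T-1)\},$$
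which proves the second bound in (3).

The first bound exceeds $d$ when $n>d^2$. So assume $n\le d^2$, which gives $\sqrt d\le\sqrt n\le(nd)^{1/3}$. There are three cases.

- If $\tau(c-1)\ge8d$, then $4d\ell\le b(c-1)/2$. Now (11) gives $b(c-1)\le4n+32d\le36n$, and (9) gives $c\le d/T+1+6\sqrt n$.
- If $\tau(c-1)<8d$ and $c\le T-1$, then $c\le1+4\sqrt d$.
- Otherwise $(T-1)(c-1)<16d$, so $\epsilon=c-1-d/T$ is at most $31d/T$. Use (8) and (9) again, this time with $J=\emptyset$. The right side of (8) is at most $2nT+4d\le4nT$, so $\epsilon\le\sqrt{4nT}$. If $\epsilon>0$, the two estimates give $\epsilon^3\le124\,nd$.

In each case $c\le d/T+7(nd)^{1/3}$. ∎

## B Proofs for Section 3

After a linear change of variables, the scalar model reads
$$
f_i=\langle v_0,q_i\rangle+\sum_h\langle v_h,\mu_i(W_hq_i)\rangle,\qquad v_h=V_h^\top,\quad v_0=V_0^\top+\sum_{h\ge1}v_h .
$$
We write $\theta=(v,W)$ and work on the closed set $\mathcal P$ where all $W_h$ have rank at most $k$. The parameters of (1) map continuously onto $\mathcal P$. It therefore suffices to find a spurious local minimum on $\mathcal P$.

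If a group of examples has labels $y_i=f_i(\theta^*)-\rho_i$, then its loss $L'$ satisfies
$$
L'(\theta)-L'(\theta^*)=\sum_i\rho_i\big(f_i(\theta)-f_i(\theta^*)\big)+\tfrac12\sum_i\big(f_i(\theta)-f_i(\theta^*)\big)^2.\tag{12}
$$

**Proof of Theorem 2.** *Step 1: a family of potential wells.* Partition $\{1,\dots,d\}$ into $\lceil d/(T-1)\rceil$ blocks of size at most $T-1$, with $1$ and $2$ in the same block. For a block $A$, define $\pi^A(w)\in\mathbb R^d$ by
$$
\pi^A_t(w)=\frac{e^{w_t}}{T-|A|+\sum_{j\in A}e^{w_j}}\quad(t\in A),\qquad\pi^A_t(w)=0\quad(t\notin A).
$$
An example with offsets $\alpha e_t$, $t\in A$, and all other offsets zero, has $\mu(w)=\alpha\pi^A(\alpha w)$. Put
$$
g_v(w)=\sum_A\big\langle v,\ \pi^A(w)+\beta_A\pi^A(-2w)\big\rangle ,
$$
with $\beta_A$ chosen as follows.

We have $\langle\mathbf 1,\pi^A(w)\rangle=\sigma(\lambda_A(w)+b_A)$, where
$$\lambda_A(w)=\log\Big(\frac1{|A|}\sum_{t\in A}e^{w_t}\Big),\qquad b_A=\log\frac{|A|}{T-|A|}.$$
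Write $\sigma_1=\sigma(s+b_A)$ and $\sigma_2=\sigma(-2s+b_A)$. Fix $s>0$ so large that $\sigma_2\le1/4$ for every block. Define $\beta_A$ by $2\beta_A\sigma_2(1-\sigma_2)=\sigma_1(1-\sigma_1)$.

Then $s\mathbf 1$ is a critical point of $g_{\mathbf 1}$. Its Hessian there is block diagonal, with blocks
$$
\sigma_1(1-\sigma_1)\Big[\frac3{|A|}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{|A|}\Big)+(3-2\sigma_1-4\sigma_2)\frac{\mathbf 1\mathbf 1^\top}{|A|^2}\Big]\succ0 .
$$
The vector $u=e_1-e_2$ is an eigenvector of this Hessian. For the block containing $1$ and $2$,
$$
\nabla g_u(s\mathbf 1)=\frac{\sigma_1-2\beta_A\sigma_2}{|A|}\,u=\frac{\sigma_1(\sigma_1-\sigma_2)}{|A|(1-\sigma_2)}\,u\ne0 .
$$
By the implicit function theorem, $g_{\mathbf 1+\epsilon u}$ has a strict local minimizer $w(\epsilon)$ for small $\epsilon$. It satisfies $w(0)=s\mathbf 1$, and $w'(0)$ is a nonzero multiple of $u$.

Choose small $\epsilon_1,\dots,\epsilon_H$ so that the vectors $w_h=w(\epsilon_h)$ satisfy $\langle\mathbf 1,w_h\rangle>0$, and the ratios $r_h=\langle u,w_h\rangle/\langle\mathbf 1,w_h\rangle$ strictly increase with $h$. Define $\theta^*\in\mathcal P$ by
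$$
v_0^*=0,\qquad v_h^*=\mathbf 1+\epsilon_hu,\qquad W_h^*=w_h\mathbf 1^\top .
$$

*Step 2: the data.* Let $M$ be large. We use four groups of examples.

1. For each $j\le d$, each block $A$ and each $\alpha\in\{1,-2\}$, take the example of Step 1 with query $e_j$. Its label is $f_i(\theta^*)-\rho_i$, where $\rho_i=1$ if $\alpha=1$ and $\rho_i=-\beta_A/2$ if $\alpha=-2$.
2. For each $j\le d$, take query $Me_j$, zero offsets and label $0$.
3. For each $l\le H$, consider the open cone of vectors $x$ with $\langle w_h,x\rangle>0$ for $h\ge l$ and $\langle w_h,x\rangle<0$ for $h<l$. It contains $u-r\mathbf 1$ for $r$ slightly below $r_l$, so it contains a basis $x^{l1},\dots,x^{ld}$. For each $j$, take query $e_1$, all $T-1$ offsets equal to $Mx^{lj}$, and label $M\sum_{h\ge l}\langle v_h^*,x^{lj}\rangle$.
4. Take one example with query $e_2$, all $T-1$ offsets equal to $-\sqrt M\,\mathbf 1$, and label $-\sqrt MHd$.

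This uses $2d\lceil d/(T-1)\rceil+(H+1)d+1$ examples. Any remaining examples have zero tokens and zero labels.

*Step 3: a barrier around $\theta^*$.* Let $L_1$ be the loss of group 1, which does not depend on $M$. Put $\delta=\|v-v^*\|$. When $\delta=0$, the sum $\sum_i\rho_if_i$ over group 1 equals $\sum_{h,j}g_{v_h^*}(W_he_j)$. By (12), $\theta^*$ is a strict local minimizer of $L_1$ on the slice $\delta=0$.

Fix a closed ball $\mathcal N$ around $\theta^*$, in the space of all $(v,W)$, in which $\theta^*$ is the unique minimizer on that slice. Take it so small that all $\langle W_he_1,x^{lj}\rangle$ and $\langle W_he_2,\mathbf 1\rangle$ are nonzero on $\mathcal N$.

Uniformly on $\mathcal N$, the attention in groups 3 and 4 saturates, with errors exponentially small in $\sqrt M$. Up to these errors, the prediction in group 3 is $\langle v_0,e_1\rangle+M\sum_{h\ge l}\langle v_h,x^{lj}\rangle$, and the prediction in group 4 is $\langle v_0,e_2\rangle$.

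The linear forms $\sum_{h\ge l}\langle v_h,x^{lj}\rangle$ determine $v_1,\dots,v_H$. So there is $c_0>0$ such that, for large $M$, groups 2 and 3 contribute at least $2c_0M^2\delta^2-o(1)$. At $\theta^*$ they contribute $o(1)$. Relative to $\theta^*$, group 4 lowers the loss by at most $\sqrt MHd\,\delta+o(1)$, which is at most $c_0M^2\delta^2+o(1)$. Hence, uniformly on $\mathcal N$,
$$
L(\theta)-L(\theta^*)\ge L_1(\theta)-L_1(\theta^*)+c_0M^2\delta^2-o(1).
$$
By compactness, there is $\eta>0$ such that $L_1(\theta)-L_1(\theta^*)\ge\eta$ at all points of $\partial\mathcal N$ with $\delta\le\eta$. On the rest of $\partial\mathcal N$, the term in $M^2$ dominates. So for large $M$,
$$
\min_{\partial\mathcal N}L>L(\theta^*).\tag{13}
$$

*Step 4: a better point.* Because of group 4, $\min_{\mathcal N}L\to\infty$ with $M$. Let $\theta'\in\mathcal P$ have $v=v^*$ and $W_h=w_h(\mathbf 1-2e_2)^\top$. Then $W_he_1=w_h$ and $W_he_2=-w_h$. Since $\sum_{h\ge1}\langle v_h^*,\mathbf 1\rangle=Hd$, groups 2, 3 and 4 all have loss $o(1)$ at $\theta'$. So for large $M$,
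$$
L(\theta')<\min_{\mathcal N}L.\tag{14}
$$
Fix such an $M$. Inequalities (13) and (14) persist under small changes of the inputs and labels. By (13), a minimizer of $L$ on $\mathcal N\cap\mathcal P$ is interior to $\mathcal N$, so it is a local minimum on $\mathcal P$. By (14), it is spurious. ∎

**Proof of Theorem 3.** Fix $W^*$ of rank $k$ with no zero entry. Near $W^*$, the matrices of rank at most $k$ form a smooth manifold $\mathcal M$ of dimension at most $2kd$. Given inputs and coefficients $\rho$, put $G(W)=\sum_i\rho_i\mu_i(Wq_i)$. We seek $\rho$ such that, in a chart of $\mathcal M$,
$$
\sum_i\rho_iq_i=0,\qquad G(W^*)=0,\qquad DG(W^*)=0,\qquad\nabla^2\langle\mathbf 1,G\rangle(W^*)\succ0 .\tag{15}
$$

An example with query $e_j$ and all $T-1$ offsets equal to $\alpha e_t$ has $\mu(Wq)=\psi_\alpha(W_{tj})e_t$, where
$$\psi_\alpha(\omega)=\alpha\,\sigma(\alpha\omega+\log(T-1)).$$
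For $\omega\ne0$, the functions $1,\psi_\alpha(\omega),\psi'_\alpha(\omega),\psi''_\alpha(\omega)$ of $\alpha$ are linearly independent. Indeed, as $\alpha\omega\to-\infty$, the last three are asymptotic to $(T-1)\alpha^pe^{\alpha\omega}$ for $p=1,2,3$.

So for each pair $(t,j)$ we can choose four such examples, with coefficients summing to zero, whose combination has value $0$, derivative $0$ and second derivative $1$ at $W^*_{tj}$. These $4d^2$ examples satisfy (15).

To obtain an open set, associate with each example the vector $\phi$ that lists $q$, $\mu(W^*q)$, and the derivative of $W\mapsto\mu(Wq)$ along $\mathcal M$ at $W^*$. The three equalities in (15) say that $\sum_i\rho_i\phi_i=0$. Add at most $2d+2kd^2$ examples, with coefficient zero, whose vectors form a basis of the span of all possible $\phi$. The total is at most $8kd^2$. Pad to $n$ examples, again with coefficient zero.

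For all nearby inputs, the basis vectors remain a basis of the same space. A small change of their coefficients restores $\sum_i\rho_i\phi_i=0$, and positive definiteness persists. Thus (15) is solvable on an open set of inputs.

Let $\theta^*$ have $v_0=0$, $v_h=\mathbf 1$ and $W_h=W^*$ for all $h$. By (15) and Taylor's theorem,
$$\sum_i\rho_if_i(\theta)=\sum_h\langle v_h,G(W_h)\rangle$$
is nonnegative near $\theta^*$ in $\mathcal P$, and it vanishes at $\theta^*$. By (12), $\theta^*$ is a local minimum for the labels $y=f(\theta^*)-M\rho$, for every $M>0$.

Now let $\theta'$ differ from $\theta^*$ by taking $v_1=-\mathbf 1$ and $W_1\in\mathcal M\setminus\{W^*\}$ close to $W^*$. Then $\sum_i\rho_if_i(\theta')<0$. By (12), $L(\theta')<L(\theta^*)$ for large $M$. ∎

## C Proof for Section 4

**Proof of Corollary 2.** Take inputs as in Lemma 2. Suppose a local minimum of the loss of (5) has $\rho=\nabla\Psi\ne0$, and put $G(W)=\sum_i\rho_ia_i(Wq_i)$.

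We first claim that if $\sum_i\rho_iq_i=0$, then $G(KQ^\top)$ cannot vanish on an open set of pairs $(K,Q)$. Otherwise, pick such a pair with $\operatorname{rank}Q=k$. Differentiating in $K$ gives $\mathcal U(\rho,KQ^\top,\operatorname{im}Q)=\mathbb R^d$. Lemma 2 then gives $n>d$ and $\Delta\ge d$, contradicting $n\le d+H(d-\Delta)$.

Suppose $b=0$. All nearby points with $b=0$ have the same predictions, so they are local minima with the same $\rho$. Stationarity in $b$ gives
$$\sum_i\rho_iq_i+\sum_hO_hY_h^\top G(K_hQ_h^\top)=0$$
on an open set. This is a polynomial identity in the matrices $O_h,Y_h$, so all its coefficients vanish. That contradicts the claim.

Hence $b\ne0$. The map $(b,(O_h)_h)\mapsto(b,(o_h)_h)$, with $o_h=O_h^\top b$, is then a submersion. We obtain a local minimum for the model
$$\langle b,q_i\rangle+\sum_h\langle Y_ho_h,a_i(K_hQ_h^\top q_i)\rangle.$$
Stationarity in $b$ now gives $\sum_i\rho_iq_i=0$.

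If some $o_h=0$, then $Y_h,K_h,Q_h$ can be varied without changing the predictions. Stationarity in $o_h$ gives $Y_h^\top G(K_hQ_h^\top)=0$ on an open set, again contradicting the claim. So every map $Y_h\mapsto Y_ho_h$ is onto, and we obtain a local minimum of (2) with $R\ne0$. This contradicts Theorem 1. Thus $\nabla\Psi=0$, and the minimum is global by convexity.

Finally, the parameters of (5) map continuously to those of (1), and the image contains the dense set $\{V_0\ne0\}$. The minima in Appendix B can be taken with $V_0$ close to $-H\mathbf 1^\top$. They therefore lift to spurious local minima for (5). ∎
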